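\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\par\noindent\emph{Proof of claim.} }{\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\torus}{\RR^n/\RR\one}
\newcommand{\td}{d_{\Delta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\Round}{\operatorname{Round}}

\title[The competitive factor of tropical $k$-means clustering]{The competitive factor of tropical $k$-means clustering: lower bounds and algorithms}
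\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lenzen and Weis cluster equidistant trees on $N$ taxa using the asymmetric tropical distance on $\torus$, where $n=\binom N2$. They bound the expected competitive factor of tropical $k$-means++ by $2n(2+\log k)$. Assuming that planted dense subhypergraphs are hard to detect below the log-density threshold, we show that no polynomial-time algorithm achieves the factor $n^{1-\eps}$ on the torus, or $N^{1-\eps}$ on trees. We nearly match the second bound without any assumption: on $m$ trees we achieve the factor $O(N)$ with $2k$ centroids, and $N(mN)^{o(1)}$ with $k$ centroids.
\end{abstract}

\maketitle

\section{Introduction}

Different genes often suggest different phylogenetic trees for the same species. When the disagreement is too large for one consensus tree to be informative, one may divide the trees into groups and summarize each group separately. Lenzen and Weis \cite{LW} proposed a tropical method for this task, which we recall first.

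An equidistant tree on $N$ taxa is described by its $n=\binom N2$ leaf-to-leaf distances, viewed as a point of the \emph{tropical torus} $\torus$. Two points are compared by the \emph{asymmetric tropical distance}
\[
  \td(x,y)\ =\ \sum_{i=1}^n (y_i-x_i)+n\max_i\,(x_i-y_i).
\]
Given a collection $S$ of $m$ \emph{sites}, \emph{tropical $k$-means clustering} asks for \emph{centroids} $c_1,\dots,c_k\in\torus$ of small \emph{loss}
\[
  \ell\ =\ \sum_{s\in S}\min_i \td(s,c_i).
\]
We write $\ell^*$ for the smallest loss of $k$ centroids. An algorithm has \emph{competitive factor} $F$ if its expected loss is at most $F\ell^*$. When we allow an algorithm more than $k$ centroids, $\ell^*$ still refers to $k$ centroids.

Tropical $k$-means++ has competitive factor $2n(2+\log k)$ on the whole torus \cite[Proposition~3.5]{LW}. The factor $n$ comes from the asymmetry of $\td$, and it is quadratic in the number of taxa. For a metric, by contrast, there are constant-factor algorithms in every dimension. This raises the question whether the factor $n$ is due to the analysis, to the algorithm, or to the problem.

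\subsection{Our contribution}
The analysis is tight up to a constant. For $2\le k\le 2^{\lfloor N/2\rfloor}/N$ we give a multiset of binary trees on which tropical $k$-means++, including its Lloyd iterations, has expected loss greater than $(n\log k)\,\ell^*$ (Proposition~\ref{prop:example}).

Our main lower bound concerns all polynomial-time algorithms. It assumes the planted dense subhypergraph hypothesis (Hypothesis~\ref{hyp}). Under this hypothesis, for every $\eps>0$, the factor $O(n^{1-\eps})$ cannot be achieved on the torus, and the factor $O(N^{1-\eps})$ cannot be achieved on trees (Theorem~\ref{thm:hard}). This remains true if the number of centroids may be multiplied by any fixed power of the dimension. In the generality in which it is stated, the bound of Lenzen and Weis therefore has the best possible exponent, conditionally on the hypothesis.

On trees, the lower bound is only about $\sqrt n$. We show unconditionally that this order can be attained. There are polynomial-time algorithms with factor $12(1+1/\eps)N$ using $(1+\eps)k$ centroids (Theorem~\ref{thm:bicriteria}), and with factor $N(mN)^{o(1)}$ using $k$ centroids (Theorem~\ref{thm:exact}). The geometric reason is that the coordinatewise maximum of finitely many trees is already the maximum of $N-1$ of them.

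For polynomially many sites, the results fit together as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & bound of \cite{LW} & achievable & excluded under Hypothesis~\ref{hyp}\\
\hline
torus & $O(n\log k)$ & $O(n\log k)$ & $O(n^{1-\eps})$\\
trees & $O(N^2\log k)$ & $N^{1+o(1)}$ & $O(N^{1-\eps})$\\
\hline
\end{tabular}
\end{center}
In the last column, the degree of the polynomial that bounds $m$ depends on $\eps$.

\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and introduces the envelope of a tree. Section~\ref{sec:lower} contains the two lower bounds, and Section~\ref{sec:upper} the two algorithms. Section~\ref{sec:outlook} lists what remains open.

\subsection{Related work}
The Fermat--Weber problem for $\td$, which is the case $k=1$, was solved by Com\u{a}neci and Joswig \cite{CJ}. The guarantee in \cite{LW} rests on the extension by Nielsen and Sun \cite{NS} of the analysis of Arthur and Vassilvitskii \cite{AV}. One can remove its factor $\log k$ by running a constant-factor algorithm for metric $k$-median \cite{CGTS} on a symmetrization of $\td$; see \eqref{eq:rho}. The resulting factor $O(N^2)$ is the best earlier guarantee in terms of $N$ that we know for trees.

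For metrics, Kaplan and Naori \cite{KN} recently determined the exact factor of the seeding to be $2(1+H_{k-1})$, where $H_j$ is the $j$th harmonic number. Their lower bound, like one in \cite{MRS}, uses one large cluster and $k-1$ isolated points. Proposition~\ref{prop:example} adapts this layout so that it gains the factor $n$ and survives the Lloyd iterations.

Cohen-Addad, Karthik and Lee \cite{CKL} showed that a free choice of centroids can make metric clustering harder by a constant factor. Polynomial hardness based on dense subhypergraphs was obtained by Chlamt\'a\v{c}, Dinitz and Makarychev \cite{CDM} for the problem of finding many sets with a small union. Their problem asks for a single good cluster, whereas a clustering has to serve every site. We bridge this difference by hiding the given instance among many structures that we plant ourselves. Dughmi \cite{Dug} used this idea for planted cliques.

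Our algorithms use farthest-first traversal \cite{Gon}, the filtering method of Lin and Vitter \cite{LV}, and random ultrametric embeddings \cite{FRT}. The further ingredients are the envelopes of Section~\ref{sec:envelopes} and the rounding procedure of Section~\ref{sec:rounding}.

\section{Trees and their envelopes}\label{sec:prelim}

Throughout, $\norm{\cdot}$ is the $L^1$-norm, $z^+=\max\{z,0\}$, logarithms without a base are natural, and vectors are compared coordinatewise. Inputs have rational coordinates. An algorithm is \emph{efficient} if it runs in expected polynomial time; it may be randomized.

\subsection{Distances and trees}
Let $\lambda=\max_i(x_i-y_i)$, the least number with $y+\lambda\one\ge x$. Then
\begin{equation}\label{eq:lift}
  \td(x,y)=\norm{y+\lambda\one-x},\qquad\text{and so}\qquad \td(x,y)\le\norm{y-x}\ \text{ if } y\ge x.
\end{equation}
The distance $\td$ satisfies the triangle inequality. We compare it with the quotient metric $\rho(x,y)=\min_{\lambda\in\RR}\norm{y+\lambda\one-x}$ on $\torus$. For $n\ge2$ we have
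\begin{equation}\label{eq:rho}
  \rho(x,y)\ \le\ \td(x,y)\ \le\ (n-1)\,\rho(x,y).
\end{equation}
The first inequality follows from \eqref{eq:lift}. For the second, let $v$ be any representative of $y-x$ and let $v_j$ be its smallest entry. Then $\td(x,y)=\sum_{i\ne j}v_i-(n-1)v_j\le(n-1)\norm v$.

Let $X$ be a set of $N\ge3$ taxa, and index the coordinates of $\RR^n$ by the pairs in $X$. By a \emph{tree} we mean a vector $t\in\RR^n$, or its class in $\torus$, such that
\begin{equation}\label{eq:ultra}
  t_{ab}\le\max\{t_{ac},t_{bc}\}\qquad\text{for all distinct } a,b,c\in X.
\end{equation}
Such a vector determines a rooted tree with leaf set $X$ in which every inner node has at least two children. The entry $t_{ab}$ depends only on the most recent common ancestor of $a$ and $b$, and it strictly increases towards the root \cite[Theorem~7.2.5]{SS}. By \eqref{eq:ultra}, the coordinatewise maximum of two trees is a tree.

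A \emph{Fermat--Weber point} of a cluster $C$ is a minimizer of $c\mapsto\sum_{s\in C}\td(s,c)$. One can be found in polynomial time, and every Fermat--Weber point is a coordinatewise maximum of translates $s+\lambda_s\one$ of the sites \cite[Theorem~4 and Corollary~16]{CJ}. Hence it does not matter whether an algorithm returns clusters or centroids. Moreover, if all sites are trees, then $\ell^*$ is attained by centroids that are trees.

\begin{example}\label{ex:cherries}
Let $N\ge4$, $M=\lfloor N/2\rfloor$ and $R\ge1$. Divide $X$ into pairs $X_1,\dots,X_M$ and, if $N$ is odd, a singleton $X_{M+1}$. Order the coordinates so that these pairs come first. For $z\in\RR^M$ with all entries at most $R$, let $t(z)$ have first $M$ coordinates $z$, and put
\[
  t(z)_{ab}=R+\max\{i,j\}\qquad\text{for } a\in X_i,\ b\in X_j,\ i\ne j.
\]
The vectors $t(z)$ are binary trees of one combinatorial type. They differ only in the heights of their $M$ cherries.
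\end{example}

\subsection{Envelopes}\label{sec:envelopes}
By \eqref{eq:lift}, a centroid serves a site cheaply if it lies slightly above that site in every coordinate. We therefore consider the smallest tree that lies above all trees near a given one.

\begin{definition}
For a tree $s\in\RR^n$ and $R\ge0$, let $\mathcal F(s,R)$ be the set of trees $c\ge s$ with $\norm{c-s}\le R$. The \emph{envelope} $E(s,R)$ is the coordinatewise maximum of $\mathcal F(s,R)$.
\end{definition}

The set $\mathcal F(s,R)$ is compact and contains $s$. So $E(s,R)$ is the maximum of finitely many trees, and hence a tree. The construction commutes with adding multiples of $\one$, and $E(s,0)=s$.

\begin{example}
Let $s=0$ be the star tree. If a tree $c\ge0$ has $c_{ab}=h$, then \eqref{eq:ultra} gives $\max\{c_{ax},c_{bx}\}\ge h$ for every other taxon $x$. Thus $\norm c\ge(N-1)h$, and equality is attained by raising exactly the pairs that contain $a$. Hence $E(0,R)=\frac{R}{N-1}\one$, which has norm $NR/2$. Without the tree condition, the maximum would be $R\one$, of norm $nR$.
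\end{example}

The same saving occurs at every tree. The proof is a Carath\'eodory argument. The general tropical Carath\'eodory theorem \cite{DS} would give $n$ in place of $N-1$.

\begin{lemma}\label{lem:cara}
For every tree $s$ and every $R\ge0$ we have $\norm{E(s,R)-s}\le(N-1)R$.
\end{lemma}

\begin{proof}
Write $E=E(s,R)$ and $\mathcal F=\mathcal F(s,R)$. Let $v$ be an inner node of $E$ with $g_v$ children. Let $h$ be the value of $E$ on the pairs whose most recent common ancestor is $v$.

For $c\in\mathcal F$, the relation ``$a=b$ or $c_{ab}<h$'' is an equivalence relation on the leaves below $v$, by \eqref{eq:ultra}. Two leaves below the same child are equivalent, since $c\le E$. Two leaves $a,b$ below different children are inequivalent exactly when $c_{ab}=E_{ab}$, and this holds for some $c\in\mathcal F$. The common refinement of all these partitions is therefore the partition by children.

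Choose members of $\mathcal F$ one at a time, each of which strictly refines the common refinement obtained so far. After at most $g_v-1$ choices we reach the partition by children. Every coordinate of $E$ that belongs to $v$ is then attained by a chosen tree.

Since $\sum_v(g_v-1)=N-1$, the envelope is the maximum of at most $N-1$ trees $c^i\in\mathcal F$. Hence $0\le E-s\le\sum_i(c^i-s)$, and the statement follows.
\end{proof}

\begin{lemma}\label{lem:nested}
Let $s,s'$ be trees and $R\ge0$. If $\rho(s,s')+R\le R'$, then
\[
  \td\bigl(E(s,R),E(s',R')\bigr)\le NR'.
\]
In particular, $\td(c,E(s',R'))\le NR'$ for every tree $c$ with $\rho(c,s')\le R'$.
\end{lemma}

\begin{proof}
Choose representatives with $\norm{s-s'}=\rho(s,s')$, and call the two envelopes $E$ and $E'$. For $c\in\mathcal F(s,R)$ we have $\norm{\max\{c,s'\}-s'}\le\norm{c-s'}\le R'$. So $\max\{c,s'\}$ lies in $\mathcal F(s',R')$, and $c\le E'$. It follows that $s\le E\le E'$. By \eqref{eq:lift} and Lemma~\ref{lem:cara},
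\[
  \td(E,E')\le\norm{E'-s}\le\norm{E'-s'}+\norm{s'-s}\le NR'.
\]
The last statement is the case $R=0$.
\end{proof}

\begin{lemma}\label{lem:compute}
The envelope $E(s,R)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $R>0$ and fix taxa $a\neq b$. For $h\in\RR$, give each pair $xy$ the capacity $(h-s_{xy})^+$, and let $f(h)$ be the minimum capacity of a cut separating $a$ from $b$.

If a tree $c\ge s$ has $c_{ab}\ge h$, then by \eqref{eq:ultra} it is at least $h$ on the whole cut defined by $\{a\}\cup\{x: c_{ax}<h\}$. Hence $\norm{c-s}\ge f(h)$. Conversely, replacing $s_{xy}$ by $\max\{s_{xy},h\}$ on a cut gives a tree. Indeed, it is the maximum of $s$ and the tree that equals $h$ on the cut and a sufficiently small constant elsewhere. So $E(s,R)_{ab}$ is the largest $h$ with $f(h)\le R$.

The function $f$ is continuous and vanishes for $h\le s_{ab}$. After that it is strictly increasing and unbounded, because every separating cut contains $ab$. By the max-flow min-cut theorem, $E(s,R)_{ab}$ is thus the least $h$ that admits a flow of value $R$ from $a$ to $b$. The entries of $s$ divide $\RR$ into at most $n+1$ intervals on which all capacities are affine in $h$. On each of them, finding the least such $h$ is a linear program.
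\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{\texorpdfstring{$k$}{k}-means++ clustering}
Tropical $k$-means++ \cite{LW} draws its first seed uniformly from $S$. Each further seed is a site $s$, drawn with probability proportional to $\min_i\td(s,c_i)$, where the $c_i$ are the earlier seeds. Starting from $k$ seeds, the algorithm alternates two steps until nothing changes. It assigns every site to its nearest centroid, and it replaces every centroid by the tropical median of its cluster, which is a particular Fermat--Weber point. In the following statement a tree may occur several times in $S$.

\begin{proposition}\label{prop:example}
Let $2\le k\le2^{\lfloor N/2\rfloor}/N$. There is a multiset of at most $9nk^2$ binary trees of one combinatorial type on which tropical $k$-means++ has expected loss greater than $(n\log k)\,\ell^*>0$.
\end{proposition}

\begin{proof}
We use Example~\ref{ex:cherries} with $R\ge n$. Put $a=\lfloor M/2\rfloor$. Since $\binom{M-1}{a}\ge2^{M-1}/M\ge k$, we can choose $k-1$ distinct sets $A\subseteq[M-1]$ of size $a$. Let $w=nk$ and $W=8wk$. The sites are
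\begin{itemize}
\item $W$ copies of $p=t(0)$,
\item $w$ copies of $p'=t(-e_M)$, and
\item one copy of each of the $k-1$ \emph{outliers} $s_A=t(R\one_A)$.
\end{itemize}
Their number is $m=W+w+k-1\le9nk^2$. With $V=R(n-a)$, the distances are
\[
  \td(p',p)=1,\quad \td(p,p')=n-1,\quad \td(s_A,p)=V,\quad \td(s_A,p')=V-1,
\]
and $\td(s_A,s_{A'})=nR>V$ for $A\ne A'$. The distance from $p$ or $p'$ to an outlier is at least $R$. There are $k+1$ distinct sites, so $\ell^*>0$. Taking $p$ and the outliers as centroids shows that $\ell^*\le w$.

Suppose that both $p$ and $p'$ become seeds. Then exactly one outlier $s$ is not a seed, and it is assigned to $p'$. By the triangle inequality and \eqref{eq:rho}, every point $c$ satisfies
\[
  w\,\td(p',c)+\td(s,c)\ \ge\ \td(s,p')+(w-n+1)\,\td(p',c).
\]
Hence $p'$ is the only Fermat--Weber point of its cluster. All other clusters consist of copies of their seed. So the algorithm stops with loss $V-1$.

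Now condition on the first seed being $p$ or $p'$. As long as the other of these two trees is not a seed, its copies have total sampling weight $h=w$ or $h=(n-1)W$, respectively. Every unchosen outlier has weight at most $V$. The probability that all remaining seeds are outliers is therefore at most
\[
  \prod_{u=1}^{k-1}\Bigl(1+\frac h{uV}\Bigr)^{-1}\ \le\ \frac{V}{V+hH_{k-1}}.
\]
The conditional expected loss is thus at least $(V-1)hH_{k-1}/(V+hH_{k-1})$, which tends to $hH_{k-1}$ as $R\to\infty$. Averaging over the first seed gives a lower bound on the expected loss that tends to
\[
  H_{k-1}\Bigl(\frac Wm\,w+\frac wm\,(n-1)W\Bigr)\ =\ nwH_{k-1}\frac Wm\ \ge\ nw\Bigl(H_{k-1}-\frac14\Bigr).
\]
Here we used $H_{k-1}(m-W)/m\le 2wk/W$. Since $H_{k-1}-\log k\ge1-\log2>\frac14$, every sufficiently large $R$ gives the statement.
\end{proof}

\subsection{Arbitrary efficient algorithms}
Fix an integer $r\ge2$ and constants $0<\alpha<\beta<r-1$ and $0<\gamma<\frac12$. We consider two distributions of $r$-uniform hypergraphs on $[M]$, and identify a hypergraph with its set of edges.
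\begin{itemize}
\item Under $\mathcal Q$, every $r$-set is an edge independently with probability $q=M^{-\beta}$.
\item Under $\mathcal P$, every vertex first joins a set $Z$ independently with probability $M^{\gamma-1}$. The $r$-sets are then edges independently, with probability $p=M^{-\alpha}$ inside $Z$ and with probability $q$ otherwise.
\end{itemize}

\begin{hypothesis}[Planted dense subhypergraph]\label{hyp}
For all such constants with $\alpha>\beta\gamma$, no efficient test accepts with probability $1-o(1)$ under $\mathcal P$ and with probability $o(1)$ under $\mathcal Q$, as $M\to\infty$.
\end{hypothesis}

The line $\alpha=\beta\gamma$ is the \emph{log-density threshold}. Dhawan, Mao and Wein \cite[Theorem~2.2]{DMW} proved that a polynomial of constant degree separates the two distributions if $\alpha<\beta\gamma$, and that no polynomial of degree $M^{o(1)}$ does so if $\alpha>\beta\gamma$. The hypothesis is the random-planting form of the Hypergraph Dense versus Random conjecture \cite[Conjecture~1.5]{CDM}, in which an adversary chooses the dense instance. Random planting makes it a stronger assumption, and it is not known to follow from $\mathrm P\ne\mathrm{NP}$.

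We encode a set $Z\subseteq[M]$ by a point $x_Z$ in one of two ways. In the \emph{torus case}, $n=M$ and $x_Z=\one_Z$. In the \emph{tree case}, $N=2M$ and $x_Z=t(\one_Z)$, as in Example~\ref{ex:cherries} with $R=1$. In both cases every $r$-set $f$ satisfies
\begin{equation}\label{eq:edgecost}
  \td(x_f,x_Z)\le M+n\le2M^2,\qquad\text{and}\qquad \td(x_f,x_Z)\le|Z|-r\ \text{ if } f\subseteq Z.
\end{equation}
Conversely, a set can be read off from an arbitrary centroid.

\begin{lemma}\label{lem:decode}
Let $r\le T\le M$ be an integer. For $c\in\torus$, let $U_c\subseteq[M]$ index the $T$ largest among the first $M$ coordinates of $c$, with ties broken by index. If an $r$-set $f$ satisfies $\td(x_f,c)\le T-r$, then $f\subseteq U_c$.
\end{lemma}

\begin{proof}
By \eqref{eq:lift}, we may choose the representative $c\ge x_f$ with $\norm{c-x_f}=\td(x_f,c)$. The set $\{i\in[M]:c_i\ge1\}$ contains $f$. Each of its other elements contributes at least $1$ to $\norm{c-x_f}$. So this set has at most $T$ elements, and it is contained in $U_c$.
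\end{proof}

A single planted set hardly affects the loss, because most edges lie outside it. We therefore plant many more sets, until their edges dominate. A good clustering has to find most of the planted sets, and it cannot tell which of them was in the input.

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp}. For every $\eps>0$ and every integer $C\ge0$ there is an integer $r$ such that no efficient algorithm solves either of the following tasks.
\begin{enumerate}
\item Given $k$ and a set of at most $n^r$ points of $\torus$ with coordinates in $\{0,1\}$, return at most $kn^C$ centroids of expected loss $O(n^{1-\eps})\,\ell^*$.
\item Given $k$ and a set of at most $N^r$ binary trees of one combinatorial type on $N$ taxa, return at most $kN^C$ centroids of expected loss $O(N^{1-\eps})\,\ell^*$.
\end{enumerate}
\end{theorem}

\begin{proof}\setcounter{claim}{0}
We may assume that $\eps<1$ is rational. Suppose that one of the two algorithms exists, and use the corresponding encoding. The algorithm then returns at most $k(2M)^C$ centroids of expected loss $O(M^{1-\eps})\,\ell^*$. Put
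\[
  \gamma=\frac\eps3,\qquad a=C+3,\qquad b=\Bigl\lceil\frac a\gamma\Bigr\rceil+1,\qquad r=\Bigl\lceil\frac{a+b+2}\gamma\Bigr\rceil,
\]
and let $\alpha=\gamma r-a$ and $\beta=r-b$. Then $\alpha>0$ and $\beta<r-1$. Since $r>3b$ and $\gamma<\frac13$, we have $\alpha<\beta$. Finally, $\alpha-\beta\gamma=\gamma b-a>0$. So Hypothesis~\ref{hyp} applies to these constants.

A \emph{block} $B$ is a random hypergraph obtained as follows. Draw $Z$ as under $\mathcal P$, and include every $r$-subset of $Z$ independently with probability $p'=(p-q)/(1-q)$. The union of a sample of $\mathcal Q$ and an independent block has distribution $\mathcal P$. A fixed $r$-set lies in a block with probability $\pi=M^{(\gamma-1)r}p'$. Here $p'\le p$ and $p'=(1-o(1))p$, so
\[
  \pi\le M^{a-r}\qquad\text{and}\qquad \mu:=\EE|B|=\binom Mr\pi=\Theta(M^a).
\]
Chebyshev's inequality, applied to $|Z|$ and then to $|B|$ given $Z$, shows that $|B|\ge\mu/2$ with probability $1-o(1)$. Let $k=M^{b+2}$ and $T=\lfloor M^{1-\gamma}\rfloor$. The choice of $r$ gives
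\begin{equation}\label{eq:sparse}
  T^rq\le M^{b-\gamma r}\le1\qquad\text{and}\qquad kT^r\pi\le M^{a+b+2-\gamma r}\le1.
\end{equation}

We now describe a test. Given a hypergraph $G$, draw independent blocks $B_2,\dots,B_k$ and let $\Gamma=G\cup B_2\cup\dots\cup B_k$. Run the clustering algorithm on $k$ and $S=\{x_f:f\in\Gamma\}$, listed in lexicographic order. (If $|S|\le k$, use the sites as centroids.) Accept if, for some returned centroid $c$, the set $U_c$ contains at least $M$ edges of $G$.

Since $|S|\le M^r$, the test is efficient; sampling with polynomially many bits of precision changes all probabilities by $o(1)$. We show in three claims that it contradicts the hypothesis.

\begin{claim}
Under $\mathcal Q$, the test accepts with probability $o(1)$.
\end{claim}
\begin{claimproof}
If the probabilities of independent events sum to at most $1$, then at least $M$ of them occur with probability at most $1/M!$. By \eqref{eq:sparse}, this applies to the edges of $G$ inside a fixed $T$-set. So with probability at least $1-2^M/M!$, no $T$-set contains $M$ edges of $G$.
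\end{claimproof}

From now on let $G$ have distribution $\mathcal P$. Write $G=G_0\cup B_1$, where $G_0$ has distribution $\mathcal Q$ and $B_1$ is an independent block. Let $Z_i$ be the vertex set from which $B_i$ was drawn. Call an edge of $\Gamma$ \emph{captured} if it lies in $U_c$ for some returned centroid $c$.

\begin{claim}
The expected number of edges of $\Gamma$ that are not captured is $o(k\mu)$.
\end{claim}
\begin{claimproof}
Consider the $k$ centroids $x_{Z_1},\dots,x_{Z_k}$. Conditioned on $f\in B_i$, the expectation of $|Z_i|-r$ is $(M-r)M^{\gamma-1}\le M^\gamma$. Also $\EE|G_0|\le M^b$. So \eqref{eq:edgecost} gives
\[
  \EE\,\ell^*\ \le\ k\mu M^\gamma+2M^{b+2}\ =\ O(k\mu M^\gamma).
\]
The returned centroids therefore have expected loss $O(k\mu M^{1-2\gamma})$. By Lemma~\ref{lem:decode}, every edge that is not captured contributes more than $T-r$ to this loss. The expected number of such edges is thus $O(k\mu M^{-\gamma})$.
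\end{claimproof}

Call the block $B_i$ \emph{found} if, for some returned centroid $c$, the set $U_c$ contains at least $M$ edges of $B_i$.

\begin{claim}
The expected number of blocks that are not found is $o(k)$.
\end{claim}
\begin{claimproof}
We count the pairs $(i,f)$ such that $B_i$ is not found and $f\in B_i$. Each is of at least one of three kinds.

First, $f$ may lie in a second block. The expected number of such pairs is at most $k\mu\cdot k\pi$. This is $o(k\mu)$, since $k\pi\le T^{-r}$ by \eqref{eq:sparse}.

Second, $f$ may lie in only one block and not be captured. By Claim~2, the expected number of such pairs is $o(k\mu)$.

Third, $f$ may be captured. For a fixed $T$-set $U$, the $k$ events that $B_i$ has an edge inside $U$ are independent. By \eqref{eq:sparse}, their probabilities sum to at most $1$. As in Claim~1, with probability $1-o(1)$ every $T$-set contains edges of fewer than $M$ blocks. A block that is not found has fewer than $M$ edges in each $U_c$. So in this event the number of pairs of the third kind is at most $k(2M)^CM^2$, which is $o(k\mu)$ because $a=C+3$.

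By Markov's inequality, with probability $1-o(1)$ the sizes of the blocks that are not found sum to $o(k\mu)$. Also with probability $1-o(1)$, all but $o(k)$ blocks have size at least $\mu/2$. The fraction of blocks that are not found therefore tends to $0$ in probability. As it is bounded, it tends to $0$ in expectation.
\end{claimproof}

The blocks $B_1,\dots,B_k$ are identically distributed, and independent of each other and of $G_0$. Permuting them does not change the input of the clustering algorithm. Hence all blocks are found with the same probability, which is $1-o(1)$ by Claim~3. If $B_1$ is found, the test accepts. Together with Claim~1, this contradicts Hypothesis~\ref{hyp}.
\end{proof}

\section{Clustering with envelopes}\label{sec:upper}

We now show that the exponent in Theorem~\ref{thm:hard}(2) cannot be raised. In this section $S$ consists of $m$ trees of arbitrary combinatorial types, with repetitions allowed. No hypothesis is used.

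Both algorithms start from a rough estimate of $\ell^*$, obtained as in \cite{Gon}. Pick any site, and keep adding the site that is $\rho$-farthest from those picked until there are $k$. Let $\ell_0$ be the loss of these $k$ centroids, and let $D$ be the largest $\rho$-distance from a site to its nearest picked site. If $D=0$, then $\ell_0=0$ and we are done.

Otherwise, there are $k+1$ sites with pairwise $\rho$-distance at least $D$. Two of them share an optimal centroid. With \eqref{eq:rho} we obtain
\begin{equation}\label{eq:estimate}
  0<D\le\ell^*\le\ell_0\le mnD.
\end{equation}

For the analysis, fix an optimal clustering whose clusters are nonempty and whose centroids are trees. For each of its centroids $c$, let $s_c$ be a $\rho$-nearest site. If the site $x$ lies in the cluster of $c$, put $d_x=\td(x,c)$. Then $\sum_xd_x=\ell^*$, and
\begin{equation}\label{eq:anchor}
  \rho(s_c,c)\le d_x\qquad\text{and}\qquad\rho(x,s_c)\le2d_x.
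\end{equation}

\subsection{Additional centroids}
With a few more centroids, envelopes can be combined directly with the filtering method of \cite{LV}.

\begin{theorem}\label{thm:bicriteria}
For every rational $\eps>0$ there is a deterministic polynomial-time algorithm that, given $k$ and trees on $N$ taxa, returns at most $(1+\eps)k$ trees of loss at most $12(1+1/\eps)N\ell^*$.
\end{theorem}

\begin{proof}
A \emph{candidate} is a pair $\varphi=(s,R)$ with $s\in S$ and $R=2^jD/m$ for an integer $0\le j\le\lceil\log_2(m^2n)\rceil$. Its \emph{price} for a site $x$ is
\[
  p(x,\varphi)=\max\Bigl\{R,\ \rho(x,s),\ \tfrac1N\td\bigl(x,E(s,R)\bigr)\Bigr\}.
\]
The prices can be computed by Lemma~\ref{lem:compute}. We minimize $\sum_{x,\varphi}p(x,\varphi)z_{x\varphi}$ subject to
\[
  \sum_\varphi z_{x\varphi}=1\ \text{ for all } x,\qquad 0\le z_{x\varphi}\le y_\varphi,\qquad\sum_\varphi y_\varphi\le k.
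\]
For an optimal centroid $c$, consider the candidate $(s_c,R)$ with the least $R\ge\rho(s_c,c)$. It exists by \eqref{eq:estimate} and \eqref{eq:anchor}. For $x$ in the cluster of $c$ we have $R\le D/m+2d_x$, and Lemma~\ref{lem:nested} gives $\td(x,E(s_c,R))\le d_x+NR$. So the price of this candidate for $x$ is at most $D/m+3d_x$. The linear program therefore has value at most $4\ell^*$.

Given an optimal solution, put
\[
  P_x=(1+1/\eps)\sum_\varphi p(x,\varphi)z_{x\varphi}\qquad\text{and}\qquad F_x=\{\varphi:p(x,\varphi)\le P_x\}.
\]
Markov's inequality gives $\sum_{\varphi\in F_x}y_\varphi\ge1/(1+\eps)$. Go through the sites by increasing $P_x$, and keep $x$ if $F_x$ is disjoint from the sets of all sites kept so far. At most $(1+\eps)k$ sites are kept. For each kept site $x'$, return $E(x',2P_{x'})$.

For every site $x$ there are a kept site $x'$ with $P_{x'}\le P_x$ and a candidate $(s,R)\in F_x\cap F_{x'}$. Since $\rho(s,x')+R\le2P_{x'}$, Lemma~\ref{lem:nested} gives
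\[
  \td\bigl(x,E(x',2P_{x'})\bigr)\ \le\ \td\bigl(x,E(s,R)\bigr)+2NP_{x'}\ \le\ 3NP_x.
\]
Summing over $x$ proves the theorem.
\end{proof}

\subsection{Rounding on a hierarchy}\label{sec:rounding}
To use only $k$ centroids we need a finer rounding method. It works on an auxiliary rooted tree $\cT$, which we call a \emph{hierarchy} to distinguish it from the sites. We write $\cT_v$ for the node $v$ together with its descendants. A nonempty connected set $A$ of nodes has a unique node closest to the root, its \emph{top}. For node weights $y\ge0$, let $y(A)$ be the total weight of $A$ and put $\delta(A)=(1-y(A))^+$.

\begin{lemma}\label{lem:round}
Let $k\geq0$ and $K\ge2$ be integers, and let $y\ge0$ satisfy $y(\cT)\le k$. One can efficiently draw a set $O$ of at most $k$ nodes such that every connected set $A$ whose top has depth $h$ satisfies
\[
  \Pr[O\cap A=\emptyset]\ \le\ 2(K+4)^h\,\delta(A)+\exp(-K/4).
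\]
\end{lemma}

\begin{proof}\setcounter{claim}{0}
Put $Y_v=y(\cT_v)$. We define a recursive procedure $\Round(v,\kappa,\eta)$ that selects nodes of $\cT_v$. Its arguments are an integer \emph{budget} $\kappa\ge0$ and a \emph{slack} $0<\eta\le1$ with
\begin{equation}\label{eq:pre}
  Y_v\le\kappa+1-\eta.
\end{equation}
The set $O$ is the result of the call at the root with $\kappa=k$ and $\eta=1$.

For the children $u$ of $v$, of which there may be none, put
\[
  \kappa_u=\lfloor Y_u+\eta/K\rfloor,\qquad z_u=(\kappa_u-Y_u)^+\le\eta/K,
\]
and let
\[
  z=\sum_uz_u,\qquad q=1+\sum_u\kappa_u-\kappa.
\]
Thus $q$ is the amount by which the budget would be exceeded if we selected $v$ and gave each child the budget $\kappa_u$. Let $\theta=\min\{1,4z/\eta\}$ if $q=1$, and let $\theta=1$ otherwise. The procedure has three steps.
\begin{enumerate}
\item Select $v$ with probability $\theta$.
\item If $v$ is selected and $q\ge1$, \emph{demote} exactly $q$ children, where $u$ is demoted with probability $qz_u/z$.
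\item Call $\Round(u,\kappa_u-1,z_u)$ for each demoted child and $\Round(u,\kappa_u,\eta/K)$ for each other child, using independent randomness.
\end{enumerate}

\begin{claim}
The procedure is well defined and selects at most $\kappa$ nodes. The slack $\eta_u$ passed to a child satisfies $\EE[1/\eta_u]\le(K+4)/\eta$.
\end{claim}
\begin{claimproof}
If $q=1$ and $v$ is selected, then $z>0$, and $z_u/z\le1$. If $q\ge2$, then \eqref{eq:pre} gives
\[
  z\ \ge\ \sum_u\kappa_u-Y_v\ \ge\ q-2+\eta\ \ge\ q\eta/2,
\]
and so $qz_u/z\le2z_u/\eta\le1$. In both cases the prescribed probabilities are at most $1$ and sum to $q$. To realize them, divide $[0,q)$ into half-open intervals of these lengths. Then demote the children whose intervals meet $\xi+\mathbb Z$, for a uniformly random $\xi\in[0,1)$.

A demoted child has $z_u>0$, and hence $\kappa_u\ge1$ and $Y_u=\kappa_u-z_u$. Every child has $Y_u<\kappa_u+1-\eta/K$. So all recursive calls satisfy \eqref{eq:pre}.

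If $v$ is selected, the budgets of the children sum to at most $\kappa-1$. Otherwise $q=1$, and they sum to $\kappa$. By induction, at most $\kappa$ nodes are selected.

Finally, in all cases the unconditional probability that $u$ is demoted is at most $4z_u/\eta$. Hence $\EE[1/\eta_u]\le K/\eta+4/\eta$.
\end{claimproof}

\begin{claim}
Let $A$ be connected with top $v$, and put $g=y(A)-(Y_v-\kappa)^+$. Then $\Round(v,\kappa,\eta)$ misses $A$ with probability at most $\exp(-g/\eta)$. If $g\ge\eta/2$, this probability is also at most $\exp(-K/4)$.
\end{claim}
\begin{claimproof}
We use induction from the leaves. If $\theta=1$, then $A$ is never missed. So assume that $q=1$ and $\theta=4z/\eta<1$.

If $g<2z$, then $g<\eta/2$, and only the first bound is asserted. It holds because $1-\theta\le\exp(-4z/\eta)\le\exp(-g/\eta)$.

Let $g\ge2z$, and condition on $v$ not being selected. Then no child is demoted. Each set $A\cap\cT_u$ is empty or connected with top $u$. By induction it is missed with probability at most $\exp(-Kg_u/\eta)$, where
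\[
  g_u=y(A\cap\cT_u)-(Y_u-\kappa_u)^+.
\]
This is also true for an empty set, since then $g_u\le0$. We have $(Y_u-\kappa_u)^+=Y_u-\kappa_u+z_u$ and $\sum_u\kappa_u=\kappa$. Therefore
\[
  \sum_ug_u=\bigl(y(A)-y_v\bigr)-\bigl(Y_v-y_v-\kappa+z\bigr)\ \ge\ g-z\ \ge\ g/2.
\]
By independence, $A$ is missed with probability at most $\exp(-Kg/(2\eta))$. This implies both bounds.
\end{claimproof}

Now let $A$ have top $v$ at depth $h$, and condition on the arguments $\kappa,\eta$ of the call at $v$. If $\delta(A)\le\eta/2$, then \eqref{eq:pre} gives $g\ge(1-\eta/2)-(1-\eta)=\eta/2$, and the second bound of Claim~2 applies. Otherwise $2\delta(A)/\eta>1$. In both cases $A$ is missed with probability at most $2\delta(A)/\eta+\exp(-K/4)$. By Claim~1 we have $\EE[1/\eta]\le(K+4)^h$, which gives the stated bound.

There is one call per node, and every slack is $1$ or some $\lceil Y_u\rceil-Y_u$, divided by a power of $K$. So all numbers have polynomial size, and the procedure is efficient.
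\end{proof}

\subsection{No additional centroids}
We use the following theorem of Fakcharoenphol, Rao and Talwar \cite{FRT}. For a metric $\rho$ on at most $m$ points, one can efficiently draw an ultrametric $\tau\ge\rho$ on these points such that $\EE\,\tau(x,x')=O(\log m)\,\rho(x,x')$ for every pair. Here $\tau$ is an ultrametric on the sites, not on the taxa. Since the bound in Lemma~\ref{lem:round} is exponential in the depth, we keep only a few widely spaced levels of $\tau$.

\begin{theorem}\label{thm:exact}
There is an efficient algorithm that, given $k$ and $m$ trees on $N$ taxa, returns at most $k$ trees of expected loss at most
\[
  N\exp\Bigl(O\bigl(\sqrt{\log(mN)\log\log(mN)}\bigr)\Bigr)\,\ell^*.
\]
In particular, its competitive factor is $N^{1+o(1)}$ if $m\le N^{O(1)}$.
\end{theorem}

\begin{proof}\setcounter{claim}{0}
Put $g=\log(m^2n)$ and
\[
  \Lambda=\bigl\lceil\exp\sqrt{g\log g}\,\bigr\rceil,\qquad L=\Bigl\lceil\frac g{\log\Lambda}\Bigr\rceil,\qquad K=\lceil4L\log\Lambda\rceil.
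\]
As $m\ge2$ and $n\ge3$, we have $\Lambda,K\ge2$. Let $R_j=\Lambda^jD/m$ for $0\le j\le L$. By \eqref{eq:estimate}, $R_L\ge\ell_0$.

Draw $\tau$ for the metric $\rho$ on the sites. The nodes of \emph{level} $j$ are the classes of the equivalence relation $\tau(x,x')\le R_j$. The parent of a node is the class of the next level that contains it. Adding a root above level $L$ gives a hierarchy $\cT$ of depth $L+1$. Let $v(x,j)$ be the node of level $j$ that contains the site $x$.

For a node $u$ of level $j$, choose a site $s_u\in u$ and put $E_u=E(s_u,2R_j)$. If $u$ is a proper descendant of a node $w$ of level $j$, then $\rho(s_u,s_w)+2R_{j-1}\le2R_j$. So Lemma~\ref{lem:nested} gives
\begin{equation}\label{eq:up}
  \td(E_u,E_w)\le2NR_j\qquad\text{for $w$ of level $j$ and all } u\in\cT_w.
\end{equation}

For a site $x$ and a level $j$, call a node $u\in\cT_{v(x,j)}$ \emph{good} if $\td(x,E_u)\le3NR_j$. By Lemma~\ref{lem:nested}, the node $v(x,j)$ is good. Let $A_{x,j}$ be the union of the paths from the good nodes to $v(x,j)$. This set is connected, and \eqref{eq:up} implies
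\begin{equation}\label{eq:served}
  \td(x,E_w)\le5NR_j\qquad\text{for all } w\in A_{x,j}.
\end{equation}

The algorithm minimizes
\[
  \Phi=\sum_{x\in S}\sum_{j=0}^LR_j\,\delta(A_{x,j})
\]
over all $y\ge0$ with $y(\cT)\le k$. This is a linear program of polynomial size. It then draws $O$ by Lemma~\ref{lem:round}, and forms the trees $E_w$ for the nodes $w\in O$ other than the root. It returns these trees if they exist and have loss less than $\ell_0$. Otherwise it returns the $k$ sites of loss $\ell_0$.

\begin{claim}
The expected minimum of $\Phi$ is $O(\log m)\,\ell^*$.
\end{claim}
\begin{claimproof}
For an optimal centroid $c$, let $i$ be the least level with $R_i\ge\rho(s_c,c)$. It exists because $R_L\ge\ell^*$. Put weight $1$ on the node $u=v(s_c,i)$. Doing this for all $c$ defines a feasible $y$. Since $\rho(c,s_u)\le2R_i$, Lemma~\ref{lem:nested} gives $\td(c,E_u)\le2NR_i$.

Let $x$ lie in the cluster of $c$, and suppose that $R_j\ge\max\{d_x,\tau(x,s_c)\}$. Then $j\ge i$ by \eqref{eq:anchor}, and $u\in\cT_{v(x,j)}$. Moreover, $\td(x,E_u)\le d_x+2NR_i\le3NR_j$. So $u$ is good and $\delta(A_{x,j})=0$.

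The remaining $R_j$ form a geometric progression with sum at most $2\max\{d_x,\tau(x,s_c)\}$. By \eqref{eq:anchor}, the expectation of this quantity is $O(\log m)\,d_x$. Summing over $x$ gives the claim.
\end{claimproof}

Let $\Psi$ be the sum of $R_j$ over all pairs $(x,j)$ with $O\cap A_{x,j}=\emptyset$.

\begin{claim}
The returned centroids have loss at most $5N(D+\Lambda\Psi)$.
\end{claim}
\begin{claimproof}
If $O$ misses some $A_{x,L}$, then $\Psi\ge R_L\ge\ell_0$, and the bound holds. Otherwise, for each site $x$, let $j$ be the least level for which $O$ meets $A_{x,j}$. By \eqref{eq:served}, the site contributes at most $5NR_j$ to the loss of the trees $E_w$. Either $j=0$ and $R_j=D/m$, or $R_j=\Lambda R_{j-1}$ and the pair $(x,j-1)$ contributes $R_{j-1}$ to $\Psi$.
\end{claimproof}

We have $\sum_{x,j}R_j\le2mR_L=2\Lambda^LD$ and $\exp(-K/4)\le\Lambda^{-L}$. So Lemma~\ref{lem:round} and Claim~1 give
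\[
  \EE\,\Psi\ \le\ 2(K+4)^{L+1}\,O(\log m)\,\ell^*+2D.
\]
By Claim~2 and \eqref{eq:estimate}, the competitive factor is $O\bigl(N\Lambda(K+4)^{L+1}\log m\bigr)$. Since $K=O(g)$ and $L\le\sqrt{g/\log g}+1$, this is $N\exp\bigl(O(\sqrt{g\log g})\bigr)$.
\end{proof}

The centroids returned in Theorems~\ref{thm:bicriteria} and~\ref{thm:exact} can serve as seeds for the Lloyd iterations of \cite{LW}. These iterations do not increase the loss, and afterwards every centroid is the tropical median consensus tree of its cluster.

\section{Outlook}\label{sec:outlook}

Theorem~\ref{thm:hard} relies on an average-case hypothesis. Its proof uses that the planted structure can be sampled, so a worst-case hardness result for finding one dense subhypergraph would not immediately replace it. Do the same lower bounds follow from $\mathrm P\ne\mathrm{NP}$, or from the Exponential Time Hypothesis?

With only $k$ centroids, our guarantee depends mildly on the number of trees, whereas with $2k$ centroids it does not. We do not know whether the factor $O(N)$ can be achieved with $k$ centroids for every $m$. It would also be useful to find a seeding rule based on envelopes that is as simple as $k$-means++ and avoids the linear programs of Section~\ref{sec:upper}.

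\end{document}
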